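\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\spn}{span}
\newcommand{\pmin}{\pi_{\min}}

\title{Tight Bounds for Ordinal Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of load balancing is an $n$-vertex bipartite graph of weighted clients and servers. Every client must be placed on an adjacent server, and the objective is a norm of the server loads. When the weights are known, one assignment approximates all $\ell_p$-norms within a constant factor.

We ask what is possible when weights can be \emph{compared} but not \emph{measured}. We determine the optimal worst-case approximation ratio, up to constant factors, in two models.
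\begin{itemize}
\item If the algorithm sees a ranking of all clients by weight, the optimal ratio for the maximum load is $\Theta(\sqrt{\log n})$. For a given $\ell_p$-norm it is $\Theta((\log n)^{(1-1/p)/2})$.
\item If it sees only how each server ranks its own neighbors, the optimal ratio for the maximum load is $\Theta(\log^2 n)$. For the $\ell_p$-norm it is $\Theta(\min\{p,\log n\}(\log n)^{1-1/p})$.
\end{itemize}
In both models, one assignment meets the bound for the maximum load in all monotone symmetric norms at once. The upper bounds are attained in deterministic polynomial time, and also, with high probability, in $O(\log^3 n)$ rounds of the \textsf{LOCAL} model. The lower bounds hold for centralized randomized algorithms, even when every client has degree two.
\end{abstract}

\section{Introduction}

We consider the \emph{weighted load balancing} problem. We are given a bipartite graph $G=(C\cup S,E)$ on $n$ vertices, and each client $c\in C$ has a weight $w(c)$. Each client must be assigned to an adjacent server in $S$. A server's load is the total weight it receives, and we wish to minimize the maximum load or some other norm of the loads.

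The problem is well understood when the weights are known. A $2$-approximation can be found in polynomial time~\cite{LST}, even for all $\ell_p$-norms at once~\cite{AERW}. In the distributed setting, Halld\'orsson et al.~\cite{HKPR} reduced the weighted problem to the unweighted one at the cost of a factor $O(\log n)$. Assadi, Bernstein and Langley~\cite{ABL} avoided this loss and obtained an all-norm $O(1)$-approximation in $O(\log^3 n)$ \textsf{LOCAL} rounds. For the maximum load, a ratio of $2+\varepsilon$ is now known in polylogarithmically many \textsf{CONGEST} rounds~\cite{ALPZ,BGW}.

The two weighted distributed algorithms of~\cite{ABL} use the weights very differently. The $O(\log n)$-approximation uses them only to group similar clients, and afterwards it just counts clients. The $O(1)$-approximation makes $w(c)$ copies of each client $c$, so it depends on the numerical values. This leads to our question: \emph{How well can we balance the load if we know only which clients are heavier than which?}

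Algorithms that see only the order of the weights are called \emph{ordinal}. They have been studied when every client is adjacent to every server, where Liu, Sidney and van Vliet~\cite{LSV} achieve ratio $5/3$; see~\cite{THE,ELLMR} for other objectives and for cardinality constraints. We know of no earlier study of these objectives for ordinal algorithms on general graphs. Known guarantees for the online greedy algorithm~\cite{ANR} imply a ratio of $O(\log^2 n)$, and the doubling scheme of~\cite{ABL} can be adapted to give $O(\log n)$ (Remark~\ref{rem:log}). With no information about the weights, the problem is a form of directed oblivious routing, and the ratio is $\Omega(\sqrt n)$~\cite{ACFKR}.

\subparagraph{Our first contribution.} We show that a constant ratio is impossible, but that the logarithmic loss can be reduced to its square root.

\begin{result}[Formalized in Theorems~\ref{thm:global} and~\ref{thm:global-lb}]
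Given a ranking of all clients by weight, the optimal approximation ratio for the maximum load is $\Theta(\sqrt{\log n})$.
\end{result}

The algorithm rests on a structural lemma (Lemma~\ref{lem:struct}). We divide the clients into $k=O(\log n)$ classes, each of which is easy to assign alone. A client that comes late in its class can be heavy only if all of its predecessors are heavy, and then the optimum is large too. Late clients can therefore be assigned one class at a time. Only the early clients need coordination across classes. The two costs balance at $\sqrt k$.

\subparagraph{Our second contribution.} In a network it may be that two clients can be compared only by a server adjacent to both. This turns out to be much weaker, even if all the comparisons are collected in one place.

\begin{result}[Formalized in Theorems~\ref{thm:server} and~\ref{thm:server-lb}]
Given only each server's ranking of its neighbors, the optimal approximation ratio for the maximum load is $\Theta(\log^2 n)$.
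\end{result}

Here the greedy algorithm is optimal, and our main contribution is the lower bound. It forces the $\Omega(\log n)$ loss of online load balancing~\cite{ANR} at $\Omega(\log n)$ scales of weight on a single server, although the algorithm knows the whole graph.

\subparagraph{Approximating all norms.} Both upper bounds hold for all monotone symmetric norms simultaneously. We also find the optimal ratio for each $\ell_p$-norm, with constants independent of $p$:
\begin{center}
\begin{tabular}{lcc}
 & a given $\ell_p$-norm & maximum load, or all norms\\ \hline
global ranking & $\Theta\big((\log n)^{(1-1/p)/2}\big)$ & $\Theta(\sqrt{\log n})$\\
server rankings & $\Theta\big(\min\{p,\log n\}(\log n)^{1-1/p}\big)$ & $\Theta(\log^2 n)$
\end{tabular}
\end{center}
The algorithm for server rankings does not need to know $p$. If the algorithm for a global ranking is not told $p$, our $\ell_p$ bound for it is weaker by a factor $O(p)$.

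\subparagraph{Distributed algorithms.} All of these ratios can be achieved with high probability in $O(\log^3 n)$ \textsf{LOCAL} rounds (Theorem~\ref{thm:local}). In particular, comparisons between clients at distance $O(\log n)$ suffice for ratio $O(\sqrt{\log n})$, whereas comparisons at distance two force ratio $\Omega(\log^2 n)$. We do not treat the \textsf{CONGEST} model.

\section{Preliminaries}

\subparagraph{Notation.} We write $N(v)$ for the neighborhood of $v$ and assume that no client is isolated. For a function $f$ and a set $X$, let $f(X)=\sum_{x\in X}f(x)$. Logarithms are base two, and $t^+=\max\{t,0\}$.

For a nonnegative vector $v$, let $\Top_r(v)$ be the sum of its $r$ largest entries, or of all entries if there are fewer. We use the standard facts
\begin{equation}\label{eq:top}
\Top_m(v)\le\max\{1,m/r\}\Top_r(v),\qquad
\Top_r(v)=\min_{t\ge0}\Big(rt+\sum_s(v(s)-t)^+\Big).
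\end{equation}
By Fan's dominance theorem (see~\cite{Bhatia}), if $\Top_r(u)\le\rho\Top_r(v)$ for all $r$, then $\norm u\le\rho\norm v$ for every monotone symmetric norm.

\subparagraph{Load balancing.} Weights are nonnegative reals. An assignment $A$ has load vector $L_A(s)=w(A^{-1}(s))$. A \emph{fractional assignment} is a function $x:E\to[0,1]$ with $\sum_s x(cs)=1$ for every client $c$. Its load vector is $L_x(s)=\sum_c w(c)x(cs)$.

\subparagraph{Rankings.} A \emph{global ranking} is a linear order $\prec$ on $C$. Weights $w$ are \emph{consistent} with it if $c\prec c'$ implies $w(c)\ge w(c')$. \emph{Server rankings} consist of a linear order on $N(s)$ for each server $s$, and $w$ is consistent with them if it is non-increasing along each one. We assume that these orders have a common linear extension, as they do when ties are broken by identifier.

An ordinal algorithm sees $G$ and the rankings but not $w$. Its output $A$ is \emph{$\rho$-approximate for $\ell_p$} if $\norm{L_A}_p\le\rho\norm{L_{A^*}}_p$ for every consistent $w$ and every assignment $A^*$. It is \emph{$\rho$-approximate for all norms} if the same holds with every $\Top_r$ in place of $\norm\cdot_p$. In proofs of upper bounds we fix arbitrary such $w$ and $A^*$ and write $L^*=L_{A^*}$.

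Any $r$ clients occupy at most $r$ servers under $A^*$, which gives the following.

\begin{observation}\label{obs:distinct}
If the nonzero entries of $v$ are the weights of distinct clients, then $\Top_r(v)\le\Top_r(L^*)$ for all $r$.
\end{observation}

\subparagraph{Levels.} We use a fractional version of the levels of~\cite{ABL}; see also~\cite{Fuj}. Let $x^\circ$ be a fractional assignment minimizing $\norm{L_x}_2$. The \emph{level} of a server is $\ell(s)=L_{x^\circ}(s)$, and the level of a client is $\ell(c)=\min_{s\in N(c)}\ell(s)$. As a vector, $\ell$ is indexed by the servers. Levels depend on $w$, so they appear only in the analysis.

\begin{lemma}\label{lem:levels}
In $x^\circ$, a client $c$ of positive weight uses only servers of level $\ell(c)$. Moreover, $\sum_c w(c)\ell(c)^{p-1}=\norm\ell_p^p$ for finite $p\ge1$, and $\Top_r(\ell)\le\Top_r(L^*)$ for all $r$.
\end{lemma}
\begin{proof}
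If the first statement failed, moving a little of $c$ to a neighbor of lower level would decrease $\norm{L_x}_2$. The identity follows from the first statement. For $t\ge 0$ let $U=\{s:\ell(s)>t\}$. A client that contributes load to $U$ in $x^\circ$ has all its neighbors in $U$, so $\ell(U)\le L^*(U)$. Hence $\sum_s(\ell(s)-t)^+\le\sum_s(L^*(s)-t)^+$, and~\eqref{eq:top} completes the proof.
\end{proof}

\subparagraph{Rounding.} The rounding of Shmoys and Tardos~\cite{ST} needs only server rankings. Given a fractional assignment $x$, each server $s$ lays out consecutive intervals of lengths $x(cs)$, starting at $0$ and following its ranking. Its \emph{slots} are the intervals $[i-1,i)$ for $1\le i\le\lceil\sum_c x(cs)\rceil$. The \emph{slot graph} joins a client to every slot that one of its intervals overlaps in positive length. There are at most $n$ slots.

\begin{lemma}[\cite{ST}]\label{lem:round}
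The slot graph has a matching that covers all clients. If $A$ is obtained by assigning clients to adjacent slots, at most $u$ per slot, then $\norm{L_A}\le u(\norm{L_x}+\norm{L^*})$ for every monotone symmetric norm.
\end{lemma}
\begin{proof}
The overlap lengths form a fractional matching covering all clients, so an integral one exists. A client adjacent to slot $i\ge2$ of a server weighs at most the average weight in slot $i-1$, which is full. Hence $L_A\le u(L_x+v)$, where $v(s)$ is the largest weight assigned to $s$. Now apply Observation~\ref{obs:distinct} to $v$.
\end{proof}

\subparagraph{The \textsf{LOCAL} model.} The vertices of $G$ have unique identifiers, know $n$, and exchange messages of any size with their neighbors in synchronous rounds. A global ranking is given by keys held by the clients, which our algorithm only compares. Server rankings are held by the servers.

\section{A Structural Lemma}\label{sec:struct}

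Fix a global ranking. Let $B^*$ be the optimal maximum load when all weights are one, and let
\[ k=\max\{2,\lceil\log B^*\rceil\}=O(\log n).\]

\subparagraph{Classes and homes.} We start from the doubling scheme of~\cite[Algorithm 1]{ABL}, with matchings that respect the ranking. For each $j=0,\dots,k$, build a set $I_j$ by scanning the clients in ranking order. Add a client whenever the enlarged set can still be assigned with at most $2^j$ clients per server. Let $M_j$ be such an assignment of the final set $I_j$. Note that $I_k=C$.

The \emph{class} of $c$ is the least $j$ with $c\in I_j$. For this $j$, we call $M_j(c)$ the \emph{home} of $c$ and put $b(c)=2^j$. A server is home to at most $2^j$ clients of class $j$. Let $C^+$ be the set of clients of positive class.

\begin{lemma}\label{lem:class}
Every $c\in C^+$ satisfies $b(c)w(c)\le2\ell(c)$.
\end{lemma}
\begin{proof}
Assume $w(c)>0$. Let $c$ have class $j$, let $B=2^{j-1}$, and restrict $M_{j-1}$ to the clients ranked before $c$. Let $U\supseteq N(c)$ be the set of servers reachable from $c$ by alternating paths. Since $c\notin I_{j-1}$, there is no augmenting path. So every server in $U$ holds $B$ clients, each of weight at least $w(c)$ and with all its neighbors in $U$.

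Let $U'=\{s\in U:\ell(s)<Bw(c)\}$. The $B|U'|$ clients held by $U'$ have level below $Bw(c)$, so $x^\circ$ places them entirely in $U'$. Thus $\ell(U')\ge Bw(c)|U'|$, which is possible only if $U'$ is empty.
\end{proof}

\begin{remark}\label{rem:log}
If every client goes home, each positive class puts load at most $2\ell(s)$ on a server $s$. With Observation~\ref{obs:distinct} for class $0$, this is already $O(k)$-approximate for all norms.
\end{remark}

To do better, we keep some clients away from home. Given \emph{prices} $\pi:S\to\mathbb R_{>0}$, write $\pmin(c)=\min_{s\in N(c)}\pi(s)$. The next lemma says that, whatever the prices are, it is enough to remove a cheap set of clients.

\begin{lemma}\label{lem:struct}
Given $G$, the ranking, prices $\pi$ and a number $p_0\in[1,\infty)$, one can compute in polynomial time a set $Z\subseteq C^+$ with
\begin{equation}\label{eq:cheap}
\sum_{c\in Z}\frac{\pmin(c)}{b(c)}\le12\sqrt k\,\pi(S)
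\end{equation}
and the following property. For every consistent $w$ and every $A^*$, the load vector $y$ obtained by sending the clients of $C^+\setminus Z$ home satisfies:
\begin{enumerate}
\item[(a)] $\Top_r(y)\le4\sqrt k\,\Top_r(L^*)$ for all $r$;
\item[(b)] $\norm y_p\le12p\,k^{(1-1/p)/2}\norm{L^*}_p$ for all $p\in[1,\infty)$;
\item[(c)] $\norm y_{p_0}\le12\,k^{(1-1/p_0)/2}\norm{L^*}_{p_0}$.
\end{enumerate}
\end{lemma}

\subparagraph{The construction.} Sort the servers by non-increasing price and fix an integer $\beta\ge2$. For $i=0,1,\dots$, let $U_i$ consist of the first $\min\{\beta^i,|S|\}$ servers, stopping once $U_i=S$. Put $U_i=\emptyset$ for $i<0$. Let $S_i=U_i\setminus U_{i-1}$, let $t_i$ be the largest price in $S_i$, and let
\[ \Pi_i=\sum_{s\in U_i}\min\{\pi(s),t_i\}=|U_{i-1}|\,t_i+\pi(S_i). \]
For $i\ge1$ we have $|U_{i-1}|\le2|S_{i-1}|$, so $|U_{i-1}|t_i\le2\pi(S_{i-1})$. Therefore
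\begin{equation}\label{eq:Pi}
\sum_i\Pi_i\le3\pi(S),\qquad\text{and also}\qquad \Pi_i\ge\beta^{i-1}t_i\ \text{ for every } i.
\end{equation}

The \emph{block} of $c\in C^+$ is the least $i$ with $N(c)\subseteq U_i$. A client of block $i$ has a neighbor in $S_i$, so $\pmin(c)\le t_i$. Let $C_{ij}$ be the set of clients of block $i$ and class $j$. A client $c\in C_{ij}$ is \emph{$\beta$-early} if
\[ \sum_{c'\in C_{ij},\ c'\preceq c}\pmin(c')<\frac{2^j\,\Pi_i}{\sqrt k}. \]
For the particular value $\beta=\lceil\sqrt k\rceil$, we also call a client of block $i$ \emph{stray} if its home lies in $U_{i-2}$.

The set $Z$ consists of the stray clients and the $\beta$-early clients for the three values $\beta=2$, $\lceil\sqrt k\rceil$ and $2^{\lceil p_0\rceil}$. We prove the lemma in four claims.

\begin{claim}
The set $Z$ satisfies~\eqref{eq:cheap}.
\end{claim}
\begin{proof}
The $\beta$-early clients of $C_{ij}$ form a prefix of it, and they contribute at most $\Pi_i/\sqrt k$. There are $k$ positive classes, so by~\eqref{eq:Pi} each value of $\beta$ contributes at most $3\sqrt k\,\pi(S)$.

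Now let $\beta=\lceil\sqrt k\rceil$. The clients of $C^+$ with a given home satisfy $\sum 1/b(c)\le k$. So the stray clients of block $i$ contribute at most $k\beta^{i-2}t_i\le\sqrt k\,\Pi_i$. These add up to at most $3\sqrt k\,\pi(S)$.
\end{proof}

Fix any of the three values of $\beta$. Let $y_i$ and $z_i$ be the parts of $y$ and $L^*$, respectively, that come from clients of block $i$. Both vectors are supported on $U_i$. We have $y=\sum_i y_i$, $\sum_i z_i\le L^*$ and $\norm{y_i}_1\le\norm{z_i}_1$.

\begin{claim}\label{cl:avg}
For each $i$ there is a probability vector $\nu_i$ on $U_i$, with entries at most $\beta^{1-i}$, such that $\norm{y_i}_\infty\le\sqrt k\sum_s\nu_i(s)z_i(s)$.
\end{claim}
\begin{proof}
Let $\nu_i(s)=\min\{\pi(s),t_i\}/\Pi_i$. The bound on its entries follows from~\eqref{eq:Pi}. A client $c\in C_{ij}\setminus Z$ is not $\beta$-early, and its predecessors weigh at least $w(c)$. Hence
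\[ 2^jw(c)\le\frac{\sqrt k}{\Pi_i}\sum_{c'\in C_{ij}}w(c')\pmin(c'). \]
A server is home to at most $2^j$ clients of $C_{ij}$, so the right side bounds the load it gets from $C_{ij}\setminus Z$. Sum over $j$, and use that $\pmin(c')\le\min\{\pi(s),t_i\}$ for $s=A^*(c')$.
\end{proof}

\begin{claim}
Property (a) holds.
\end{claim}
\begin{proof}
Take $\beta=\lceil\sqrt k\rceil\le2\sqrt k$. The clients of the blocks with $\beta^{i-1}<r$ have fewer than $\beta r$ neighbors altogether. Their total weight is thus at most $\Top_{\beta r}(L^*)\le2\sqrt k\Top_r(L^*)$.

In every other block the entries of $\nu_i$ are at most $1/r$, so Claim~\ref{cl:avg} gives $\norm{y_i}_\infty\le\sqrt k\Top_r(L^*)/r$. Since $Z$ contains the stray clients, $y_i$ is supported on $U_i\setminus U_{i-2}$, and each server gets load from at most two blocks. These blocks therefore put at most $2\sqrt k\Top_r(L^*)$ on any $r$ servers.
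\end{proof}

\begin{claim}
Properties (b) and (c) hold.
\end{claim}
\begin{proof}
The case $p=1$ is trivial, so let $p>1$. Put $\gamma=\beta^{1/p}$, $g_i=\norm{z_i}_p$ and $H_i=\sum_{d\ge0}\gamma^{-d}g_{i+d}$, where $g_i=0$ beyond the last block. Since $\sum_i z_i\le L^*$, we have $\norm g_p\le\norm{L^*}_p$. The triangle inequality gives $\norm H_p\le\frac{\gamma}{\gamma-1}\norm g_p$.

By H\"older's inequality, $\norm{y_i}_1\le\norm{z_i}_1\le\gamma^{i(p-1)}g_i$. By Claim~\ref{cl:avg} and Jensen's inequality, $\norm{y_i}_\infty\le\sqrt k\,\gamma^{1-i}g_i$, and so $\sum_{i'\ge i}\norm{y_{i'}}_\infty\le\sqrt k\,\gamma^{1-i}H_i$.

Nonnegative numbers $a_i$ satisfy $(\sum_i a_i)^p\le p\sum_i a_i(\sum_{i'\ge i}a_{i'})^{p-1}$, by telescoping. We apply this at each server and then use H\"older's inequality again:
\begin{align*}
\norm y_p^p&\le p\sum_i\norm{y_i}_1\Big(\sum_{i'\ge i}\norm{y_{i'}}_\infty\Big)^{p-1}
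\le p\,(\sqrt k\,\gamma)^{p-1}\sum_i g_iH_i^{p-1}\\
&\le p\Big(\sqrt k\,\frac{\gamma^2}{\gamma-1}\Big)^{p-1}\norm{L^*}_p^p.
\end{align*}
As $p^{1/p}\le2$ and $\gamma^2/(\gamma-1)\ge1$, it follows that
\[ \norm y_p\le\frac{2\gamma^2}{\gamma-1}\,k^{(1-1/p)/2}\norm{L^*}_p. \]
For $\beta=2$ we have $\gamma\le2$ and $\gamma-1\ge(\ln2)/p$, which gives (b). For $\beta=2^{\lceil p_0\rceil}$ and $p=p_0$ we have $2\le\gamma\le4$, which gives (c).
\end{proof}

This completes the proof of Lemma~\ref{lem:struct}.

\section{Load Balancing with a Global Ranking}

\subsection{An $O(\sqrt{\log n})$-approximation}

We use Lemma~\ref{lem:struct} as the oracle in a standard multiplicative weights procedure (see~\cite{AHK}), much as R\"acke~\cite{Racke} does for oblivious routing. The prices respond to the known quantities $1/b(c)$ in place of the unknown weights.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
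\textbf{Algorithm 1:} Load balancing from a global ranking.
\begin{enumerate}
\item Compute classes and homes. Set $\pi_1(s)=1$ for all $s$, and let $T=n\lceil\log n\rceil$.
\item For $\tau=1,\dots,T$:
\begin{enumerate}
\item Let $Z_\tau$ be the set given by Lemma~\ref{lem:struct} for the prices $\pi_\tau$.
\item Let $A_\tau$ send each client of $Z_\tau$ to a cheapest neighbor and every other client home.
\item Let $m_\tau(s)$ be the sum of $1/b(c)$ over the clients $c\in Z_\tau$ sent to $s$. Set $\pi_{\tau+1}(s)=\pi_\tau(s)(1+m_\tau(s)/n)$.
\end{enumerate}
\item Let $x$ be the average of $A_1,\dots,A_T$. Round $x$ using a matching in its slot graph.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:global}
Given $G$, a global ranking and $p_0\in[1,\infty)$, Algorithm 1 computes in deterministic polynomial time an assignment that is simultaneously
\begin{enumerate}
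\item[(a)] $O(\sqrt k)$-approximate for all norms,
\item[(b)] $O(p\,k^{(1-1/p)/2})$-approximate for $\ell_p$, for every $p\in[1,\infty)$, and
\item[(c)] $O(k^{(1-1/p_0)/2})$-approximate for $\ell_{p_0}$.
\end{enumerate}
Here $k=\max\{2,\lceil\log B^*\rceil\}=O(\log n)$, and the constants are absolute.
\end{theorem}
\begin{proof}
The algorithm solves polynomially many matching problems, and the prices are rationals of polynomial length. So it runs in polynomial time.

By~\eqref{eq:cheap}, $\sum_s\pi_\tau(s)m_\tau(s)\le12\sqrt k\,\pi_\tau(S)$. Also $m_\tau(s)\le n$, and $1+a\ge2^a$ for $a\in[0,1]$. Thus every server $s$ satisfies
\[ 2^{\sum_\tau m_\tau(s)/n}\le\pi_{T+1}(s)\le\pi_{T+1}(S)\le n\,e^{12\sqrt k\,T/n}. \]
Let $x'(cs)$ be the fraction of iterations in which $c\in Z_\tau$ and $A_\tau(c)=s$. Taking logarithms gives
\begin{equation}\label{eq:static}
\sum_c\frac{x'(cs)}{b(c)}=\frac1T\sum_\tau m_\tau(s)\le1+12\sqrt k\log e\le19\sqrt k.
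\end{equation}

We split $L_x$ into three parts. The first comes from class $0$ and is bounded by Observation~\ref{obs:distinct}. The second comes from the clients of $C^+\setminus Z_\tau$. It is an average of vectors that satisfy (a)--(c) of Lemma~\ref{lem:struct}, so it satisfies them too.

The third part is $L'(s)=\sum_c w(c)x'(cs)$. Lemma~\ref{lem:class} and~\eqref{eq:static} give $L'(s)\le38\sqrt k\,\ell(s)$, and hence $\Top_r(L')\le38\sqrt k\Top_r(L^*)$. For finite $p$, H\"older's inequality gives
\[ L'(s)^p\le(19\sqrt k)^{p-1}\sum_c\frac{x'(cs)}{b(c)}\big(b(c)w(c)\big)^p\le(38\sqrt k)^{p-1}\sum_c x'(cs)w(c)\ell(c)^{p-1}. \]
Summing over $s$ and using Lemma~\ref{lem:levels}, we get $\norm{L'}_p\le38\,k^{(1-1/p)/2}\norm{L^*}_p$.

So $x$ has all three guarantees. By Lemma~\ref{lem:round}, rounding adds at most one to each ratio.
\end{proof}

\subsection{A matching lower bound}

A \emph{bundle} is a set of clients that are adjacent to the same two servers and to no others. The oblivious routing lower bound of~\cite{ACFKR} finds an overused server and puts weight only on its neighbors. A ranking forbids this, because every predecessor of those clients must get weight as well. We choose the ranking so that this forced weight is easy to spread.

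\begin{theorem}\label{thm:global-lb}
For every sufficiently large $n$ there is an $n$-vertex graph with client degree two, and a global ranking, with the following property. For every random assignment $A$ there are consistent weights and an assignment $A^*$ such that, for all $p\in[1,\infty]$,
\[ \mathbb E\norm{L_A}_p\ge\Omega\big((\log n)^{(1-1/p)/2}\big)\cdot\norm{L_{A^*}}_p>0. \]
\end{theorem}
\begin{proof}
Take $h$ left servers, indexed modulo $h$, and $h+1$ right servers, indexed modulo $h+1$. For $0\le t<h(h+1)$, bundle $t$ has $2^t$ clients and joins left server $t\bmod h$ to right server $t\bmod(h+1)$. By the Chinese remainder theorem, the bundles are the edges of $K_{h,h+1}$. Rank the clients by increasing $t$. There are $2^{O(h^2)}$ vertices, so we may take $h=\Theta(\sqrt{\log n})$ and pad with isolated servers.

Let $f(t,s)$ be the expected fraction of bundle $t$ that $A$ sends to $s$. Some server $s$ has
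\[ \sum_t f(t,s)\ge\frac{h(h+1)}{2h+1}\ge\frac h2. \]
Let $J$ be the set of bundles at $s$, and let $d(t)=\min\{d\ge0:t+d\in J\}$. Give each client of bundle $t$ weight $2^{-(t+d(t))}$, or zero if $d(t)$ is undefined. These weights are non-increasing in $t$. Bundle $t$ has total weight $2^{-d(t)}$, which is $1$ for $t\in J$. Hence $\mathbb E L_A(s)\ge h/2$.

The elements of $J$ are congruent modulo $h$ or modulo $h+1$, and so are the elements of $J-d$. The bundles with $d(t)=d$ therefore form a star with at most $h+1$ edges. Let $A^*$ send each of them to its leaf. Then
\[ \norm{L_{A^*}}_p\le\sum_{d\ge0}2^{-d}(h+1)^{1/p}\le4h^{1/p}, \]
and the ratio is at least $h^{1-1/p}/8$.
\end{proof}

\section{Load Balancing with Server Rankings}

\subsection{The greedy algorithm}

The \emph{greedy algorithm} scans the clients in any common linear extension of the server rankings. It sends each client to a neighbor that currently has the fewest clients.

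\begin{theorem}\label{thm:server}
Given server rankings, the greedy assignment is $O(\log^2n)$-approximate for all norms. It is also $O(\min\{p,\log n\}(\log n)^{1-1/p})$-approximate for $\ell_p$, for every $p\in[1,\infty]$.
\end{theorem}

We use the known online guarantees for unit weights~\cite{ANR,AAGKKV,GMP} and include short proofs. The proof for $\ell_p$ follows Caragiannis~\cite{Car}.

\begin{lemma}\label{lem:greedy}
With unit weights and any scanning order, the greedy load vector $L$ satisfies $\norm L_p\le\frac p{\ln2}\norm{L^*}_p$ for finite $p\ge1$, and $\Top_r(L)\le(2\ln n+3)\Top_r(L^*)$ for all $r$.
\end{lemma}
\begin{proof}
A client $c$ increases $\norm L_p^p$ by at most $(L(s)+1)^p-L(s)^p$, where $s=A^*(c)$ and $L(s)$ is its final load. Summing and using convexity, we get $\norm L_p^p\le\norm{L+L^*}_p^p-\norm L_p^p$. Hence $(2^{1/p}-1)\norm L_p\le\norm{L^*}_p$, which gives the first bound.

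Let $a=\Top_r(L^*)/r$. If $a<1$, then $\Top_r(L^*)=|C|$ and we are done, so assume $a\ge1$. For an integer $t\ge0$, the quantity $\Phi(t)=\sum_s(L(s)-t)^+$ counts the clients that joined a server already holding at least $t$ clients. All neighbors of these clients end with load at least $t$. For $t\ge1$ there are $\Phi(t-1)-\Phi(t)$ such servers, so~\eqref{eq:top} gives $\Phi(t)\le a(r+\Phi(t-1)-\Phi(t))$. Equivalently,
\[ \Phi(t)-ar\le\tfrac a{1+a}\big(\Phi(t-1)-ar\big). \]
Since $\Phi(0)\le n$, we have $\Phi(t)\le ar+1$ at $t=\lceil(1+a)\ln n\rceil$. Finally, $\Top_r(L)\le rt+\Phi(t)\le(2\ln n+3)ar$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:server}]
Scale the largest weight to $1$, so that $\norm{L^*}_\infty\ge1$. Let $K=\lceil\log n\rceil$ and $C_i=\{c:w(c)>2^{-i}\}$ for $1\le i\le K$. When a client $c\in C_i$ is scanned, every client already placed on a neighbor of $c$ precedes $c$ in that server's ranking, and so belongs to $C_i$. The run restricted to $C_i$ is therefore a greedy run on $C_i$ alone.

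Let $u_i(s)$ and $u_i^*(s)$ be $2^{-i}$ times the number of clients of $C_i$ on $s$ under the greedy assignment $A$ and under $A^*$, respectively. Every client satisfies $w(c)-2^{-K}\le\sum_{i:c\in C_i}2^{-i}\le2w(c)$. Thus $\sum_iu_i^*\le2L^*$, and $L_A$ is at most $\sum_iu_i$ plus a vector of $\ell_1$-norm at most $1$.

Applying Lemma~\ref{lem:greedy} to each $C_i$ gives $\Top_r(L_A)=O(\log^2n)\Top_r(L^*)$. This also settles $p\ge\log n$, where $(\log n)^{1/p}=O(1)$. For smaller $p$,
\[ \sum_i\norm{u_i}_p\le\frac p{\ln2}K^{1-1/p}\Big(\sum_i\norm{u_i^*}_p^p\Big)^{1/p}\le\frac{2p}{\ln2}K^{1-1/p}\norm{L^*}_p.\qedhere \]
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:server-lb}
For every sufficiently large $n$ and every $p\in[1,\infty]$ there is an $n$-vertex graph with client degree two, and server rankings, with the following property. For every random assignment $A$ there are consistent weights and an assignment $A^*$ such that
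\[ \mathbb E\norm{L_A}_p\ge\Omega\big(\min\{p,\log n\}(\log n)^{1-1/p}\big)\cdot\norm{L_{A^*}}_p>0. \]
\end{theorem}

A hypercube whose edges are ranked by direction gives $\Omega(\log n)$, in the manner of the halving adversary of~\cite{ANR}. To reach $\Omega(\log^2n)$ we must fit that many directions into a space of dimension $O(\log n)$. They cannot be independent, so we use the following substitute.

\begin{lemma}\label{lem:vectors}
For positive integers $m$ and $M$, the space $\mathbb F_2^{2m+\lceil\log M\rceil+1}$ contains nonzero vectors $v_0,\dots,v_{M-1}$ such that the sets $F(i)=v_i+W_i$ are pairwise disjoint, where $W_i=\spn\{v_{i'}:\max\{0,i-m\}\le i'<i\}$.
\end{lemma}
\begin{proof}
Choose the vectors in order. The vector $v_i$ must avoid $0$ and the sets $F(i')+W_i$ for $i'<i$. This excludes at most $1+(M-1)4^m\le M4^m$ vectors.
\end{proof}

\subparagraph{The instance.} Let $K$ be a positive integer, and put $R=\min\{\lfloor p\rfloor,K\}$, $M=KR$ and $h=\lceil\log M\rceil$. For $0\le d\le h$, apply Lemma~\ref{lem:vectors} with $m_d=\lceil(d+1)R/2^d\rceil$ to obtain a space $V_d$, vectors $v^d_i$ and sets $F_d(i)$. The servers are the elements of $V_0\times\dots\times V_h$. This space has dimension at most $8R+(h+1)(h+3)=O(K)$.

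Each \emph{time} $t\in\{0,\dots,M-1\}$ has a \emph{phase} $\varphi(t)=\lfloor t/R\rfloor$ and a nonzero direction
\[ e_t=\big(v^0_t,\ v^1_{\lfloor t/2\rfloor},\ \dots,\ v^h_{\lfloor t/2^h\rfloor}\big). \]
For each time $t$, join every pair of servers $\{s,s+e_t\}$ by a bundle of $8^{K-\varphi(t)}$ clients. Every server meets exactly one bundle of each time. Servers rank their clients by decreasing time, breaking ties by identifier. There are $2^{O(K)}$ vertices, so we may take $K=\Theta(\log n)$ and pad with isolated servers.

\subparagraph{The weights.} By averaging, there is a server for which the expected fractions of its $M$ bundles that it receives under $A$ sum to at least $M/2$. Translate the names of the servers so that this server is $0$.

For $0\le j\le\varphi(t)$ let $X_{j,t}=\spn\{e_{jR},\dots,e_t\}$. Call a bundle of time $t$ \emph{$j$-active} if its endpoints lie in $X_{j,t}$. Either both endpoints do or neither does. Give its clients weight $8^j$ for the largest such $j$, and call $d=\varphi(t)-j$ its \emph{age}. If there is no such $j$, give them weight zero. A bundle of age $d$ has total weight $8^{K-d}$.

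\begin{claim}
These weights are consistent with the server rankings, and $\mathbb E L_A(0)\ge8^KM/2$.
\end{claim}
\begin{proof}
We have $X_{j,t}\subseteq X_{j,t'}$ for $t<t'$. So if the bundle of time $t$ at a server is $j$-active, then so are all later bundles at that server. This proves consistency. Every bundle at server $0$ has age $0$, which gives the bound on the load.
\end{proof}

\begin{claim}
There is an assignment $A^*$ in which, for every $d$, each server receives at most $2^d$ bundles of age $d$.
\end{claim}
\begin{proof}
We assign whole bundles. Those of weight zero or of age $d>h$ may go to either endpoint, since a server meets only $M\le2^h$ bundles.

Consider a bundle $\{s,s+e_t\}$ of age $d\le h$, and let $j=\varphi(t)-d$ and $i=\lfloor t/2^d\rfloor$. Since $t-jR<(d+1)R$, we have $i-\lfloor jR/2^d\rfloor\le m_d$. As $s\in X_{j,t}$, its component in $V_d$ lies in the span of $v^d_i$ and the (at most) $m_d$ vectors preceding it. This span is $F_d(i)\cup(F_d(i)+v_i^d)$. The component of $e_t$ in $V_d$ is $v_i^d$, so one of the two endpoints has its component in $F_d(i)$. Send the bundle there.

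The sets $F_d(i)$ are disjoint, so all bundles of age $d$ received by one server share the same value of $i$. Only $2^d$ times have this value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:server-lb}]
Under $A^*$, the bundles of age $d$ put load at most $8^K4^{-d}$ on each server. Their endpoints lie in at most $M$ spaces $X_{\varphi(t)-d,t}$, each of size at most $2^{(d+1)R}$. Since $R\le p$,
\[ \norm{L_{A^*}}_p\le\sum_{d\ge0}8^K4^{-d}\,M^{1/p}\,2^{d+1}=4\cdot8^KM^{1/p}. \]
The ratio is therefore at least $M^{1-1/p}/8$. This is at least $RK^{1-1/p}/16$, because $R^{1/p}\le2$.
\end{proof}

\begin{remark}
Neither lower bound depends on ties or zero weights. In both, the weights can be scaled to integers at most $n$. Replace $w(c)$ by $n^3w(c)+n-\mathrm{rank}(c)$, with ranks taken in a linear order extending the given rankings. The new weights are consistent, distinct, positive and polynomially bounded, and the ratios drop by a factor of at most two.
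\end{remark}

\section{Distributed Ordinal Load Balancing}

\begin{theorem}\label{thm:local}
In the \textsf{LOCAL} model, there are randomized $O(\log^3n)$-round algorithms that with high probability achieve, up to constant factors, the guarantees of Theorem~\ref{thm:global} (with $\log n$ in place of $k$) from a global ranking, and those of Theorem~\ref{thm:server} from server rankings. Only clients at distance $O(\log n)$ are compared.
\end{theorem}

We average solutions over random decompositions, as Kuhn, Moscibroda and Wattenhofer~\cite{KMW} do for covering and packing programs. We then round through the slot graph, as in~\cite{Li,BGW}. We need two known results.

\begin{lemma}[\cite{MPX}; see also~\cite{LS}]\label{lem:pad}
In $O(\log n)$ \textsf{LOCAL} rounds one can randomly partition the vertices into clusters of weak diameter $O(\log n)$ so that each vertex, with probability at least $1/2$, lies in the same cluster as all its neighbors.
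\end{lemma}

\begin{lemma}[{\cite[Theorem 1, its proof, and Remark 4.3]{ABL}}]\label{lem:abl}
For unit weights, an assignment whose maximum load is at most $8$ times the optimum can be computed with high probability in $O(\log^3n)$ \textsf{LOCAL} rounds.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Compute $T=\Theta(\log n)$ independent partitions from Lemma~\ref{lem:pad} in parallel. Call a client \emph{interior} in a partition if its cluster contains all its neighbors. By a Chernoff bound, with high probability every client is interior in at least $T/4$ partitions. Each cluster gathers the instance formed by its servers and interior clients, and runs the relevant sequential algorithm on it.

Fix one partition, and let $L$ be the combined load vector of its clusters. The assignment $A^*$ restricts to an assignment of each cluster's instance, and the clusters have disjoint sets of servers. Summing $p$-th powers shows that $L$ inherits the $\ell_p$ guarantees. Now suppose every cluster is $\rho$-approximate for all norms. A set of $r$ servers with $r_Q$ members in cluster $Q$ has load at most $\rho\sum_Q\Top_{r_Q}(L^*|_Q)\le\rho\Top_r(L^*)$. So $L$ inherits this guarantee as well.

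Each client now averages its assignments over the partitions in which it is interior. The load vector of the resulting fractional assignment $x$ is at most four times the average of the $T$ vectors $L$.

Finally, each server simulates its slots in the slot graph of $x$. This graph has at most $2n$ vertices and optimal unweighted maximum load $1$. Lemma~\ref{lem:abl} finds an assignment with at most $8$ clients per slot, and by Lemma~\ref{lem:round} this loses only a constant factor. The success events do not depend on $w$, so the guarantees hold for all consistent weights at once.
\end{proof}

\end{document}
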